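# Exact Worst-Case Performance of the Proximal Point Algorithm: A Scalar Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor, Hendrickx, and Glineur proved that $N$ proximal steps of sizes $\alpha_1,\dots,\alpha_N$, started within distance $R$ of a minimizer of a convex function, leave an objective gap of at most $R^2/(4\sum_k\alpha_k)$, and that this value is attained. We prove this theorem in a few lines. The key observation is that the objective gap divided by the distance to the minimizer never increases, and that this ratio bounds from below the speed at which the distance shrinks. The constant $1/4$ then appears as the maximum of $t(1-t)$. The proof needs no multipliers, auxiliary points, or sum-of-squares identities. It also identifies all worst-case trajectories and extends to strongly convex functions.

## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb E}F(x), \tag{P}
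$$

where $F:\mathbb E\to\mathbb R\cup\{\infty\}$ is closed, proper, and convex, and has a minimizer $x_*$. We ask how large $F(x_N)-F(x_*)$ can be after $N$ iterations of the proximal point algorithm with arbitrary positive step sizes.

Taylor, Hendrickx, and Glineur [9] extended the performance estimation method of Drori and Teboulle [4] so that questions of this kind become semidefinite programs. Their paper treats several algorithms numerically and proves one convergence theorem, [9, Theorem 4.1], which answers the question above exactly. That theorem is the subject of this note. We prove it in full from the optimality condition of a proximal step and the Cauchy–Schwarz inequality.

### 1.1. Notation

Throughout, $\mathbb E$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The setting of [9] is a finite-dimensional space normed by a self-adjoint positive definite operator $B:\mathbb E\to\mathbb E^*$. It is covered by taking the pairing of $Bx$ with $y$ as the inner product of $x$ and $y$.

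We write $\mathcal F_{0,\infty}(\mathbb E)$ for the class of closed proper convex functions, and set $F_*=F(x_*)$. The partial sums of the step sizes are $A_k=\alpha_1+\dots+\alpha_k$, with $A_0=0$.

### 1.2. Prior work

The classical guarantee $R^2/(2A_N)$ is due to Güler [5]. The exact value $R^2/(4A_N)$ was obtained in [9] by exhibiting a feasible point of a dual semidefinite program. Two families of shorter arguments are now available.

The first keeps track of the subgradients $g_k=(x_{k-1}-x_k)/\alpha_k$, whose norms are nonincreasing. Güler's analysis [5, Section 2] already gives the energy estimate

$$
\|x_N-x_*\|^2+2A_N\big(F(x_N)-F_*\big)+A_N^2\|g_N\|^2\le R^2. \tag{1.1}
$$

The exact value follows from (1.1), the inequality $F(x_N)-F_*\le\|g_N\|\,\|x_N-x_*\|$, and the arithmetic–geometric mean inequality. Teboulle and Vaisbourd [10] developed tight elementary analyses of this type for several methods, and Wang, Ma, Yang, and Zhou [11] extended them to relaxed proximal steps. Recently, Berg Thomsen et al. [2, Theorem 2] used a semidefinite search to find a potential function that yields the sharp bounds on both the gap and $\|g_N\|$.

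The second family compares the iterates with auxiliary points. Moving comparison points appear in Zamani and Glineur [12] for subgradient methods and in Liu and Hu [7] for Douglas–Rachford splitting. Condat and Richtárik [3, Lemma 3.2], building on an observation they credit to Grimmer and Shen, show that the Moreau envelope with parameter $2(A_N-A_k)$, evaluated at $x_k$, is nonincreasing. Their lemma covers proximal gradient steps and implies the bound considered here.

Our proof starts from the same $2N-1$ subgradient inequalities as that of [9]. Bounding a gradient norm from below by the ratio of gap to distance is a textbook device [8, Section 2.1.5], in which the distance is then replaced by its initial value. Quotients of a function by a power of the distance also serve, for a different purpose, as control functions along gradient trajectories [6]. To our knowledge, the monotonicity of this ratio has not been used before to obtain the exact rate.

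### 1.3. Paper organization and main contributions

The main contribution is the proof in Section 2.2, which relies only on the standard fact recalled in Section 2.1. Section 2.3 compares it with earlier proofs. Section 3 gives two further uses of the argument, neither of which is needed for the main theorem.

## 2. Algorithm analysis

### 2.1. The proximal point algorithm

> **Proximal point algorithm (PPA)**
>
> Given $F\in\mathcal F_{0,\infty}(\mathbb E)$, a point $x_0\in\mathbb E$, and step sizes $\alpha_1,\dots,\alpha_N>0$, compute for $k=1,\dots,N$
>
> $$x_k=\operatorname*{argmin}_{x\in\mathbb E}\Big\{\alpha_kF(x)+\tfrac12\|x-x_{k-1}\|^2\Big\}.$$

Each minimizer exists and is unique, and $F(x_k)$ is finite for $k\ge1$. We allow $F(x_0)=\infty$. The point $x_k$ is characterized by the optimality condition $(x_{k-1}-x_k)/\alpha_k\in\partial F(x_k)$ (see [1, Proposition 12.26]), that is,

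$$
\alpha_k\big(F(u)-F(x_k)\big)\ \ge\ \langle x_{k-1}-x_k,\;u-x_k\rangle\qquad\forall u\in\mathbb E. \tag{2.1}
$$

### 2.2. Convergence in function values

**Theorem 2.1** ([9, Theorem 4.1]). *Let $F\in\mathcal F_{0,\infty}(\mathbb E)$ have a minimizer $x_*$ with $\|x_0-x_*\|\le R$. For every $N\ge1$ and all positive step sizes, the iterates of PPA satisfy*

$$
F(x_N)-F_*\le\frac{R^2}{4A_N}.
$$

*For every choice of $R$, $N$, and step sizes, equality holds on a one-dimensional instance.*

*Proof.* **Tightness.** We use the example from [9]. Take a unit vector $e$, and let $c=R/(2A_N)$, $F=c\|\cdot\|$, and $x_k=(R-cA_k)e$. For these points, (2.1) reduces to $c\|u\|\ge c\langle e,u\rangle$, which is true. They are therefore the iterates from $x_0=Re$, and $F(x_N)=cR/2=R^2/(4A_N)$.

**Upper bound.** Translate so that $x_*=0$ and $F_*=0$, and write $f_k=F(x_k)$ and $r_k=\|x_k\|$. Take $u=0$ and then $u=x_{k-1}$ in (2.1). Since $\langle x_{k-1},x_k\rangle\le r_{k-1}r_k$, we get

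$$
\alpha_kf_k\ \le\ \langle x_{k-1}-x_k,\,x_k\rangle\ \le\ (r_{k-1}-r_k)\,r_k\qquad(1\le k\le N), \tag{2.2}
$$

$$
\alpha_k(f_{k-1}-f_k)\ \ge\ \|x_{k-1}-x_k\|^2\ \ge\ (r_{k-1}-r_k)^2\qquad(2\le k\le N). \tag{2.3}
$$

We may assume $f_N>0$. Then $f_1,\dots,f_N$ are positive by (2.3), and hence so are $r_1,\dots,r_N$. In terms of the *slope* $s_k=f_k/r_k$, inequality (2.2) reads

$$
r_{k-1}-r_k\ \ge\ \alpha_ks_k\ >\ 0. \tag{2.4}
$$

Applying this to one of the two factors on the right of (2.3) gives

$$
f_{k-1}\ \ge\ f_k+s_k(r_{k-1}-r_k)\ =\ s_kr_{k-1},
$$

so $s_1\ge\dots\ge s_N$. Summing (2.4) therefore yields $r_0-r_N\ge A_Ns_N$, and

$$
f_N=r_Ns_N\ \le\ \frac{r_N(r_0-r_N)}{A_N}\ \le\ \frac{r_0^2}{4A_N}\ \le\ \frac{R^2}{4A_N}. \tag{2.5}
$$

This completes the proof. ∎

**Remark 2.2.** The number $s_k$ is the slope of the chord joining $(x_*,F_*)$ to $(x_k,F(x_k))$. If $\alpha_k$ is read as elapsed time, the iterates approach $x_*$ at speed at least $s_N$ during the whole run. A run that ends at distance $tR$ thus has final slope at most $(1-t)R/A_N$. Its final gap, which is distance times slope, is at most $t(1-t)R^2/A_N$.

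### 2.3. Comparison with earlier proofs

The table lists what each argument needs for the upper bound in Theorem 2.1 alone. In particular, the smooth term of [3] is set to zero.

| Argument | Subgradient inequalities per step | Objects introduced | What is then verified |
|---|---|---|---|
| Dual certificate [9] | 2 | $2N$ multipliers, rational in the step sizes | Semidefiniteness of a matrix of order $N+1$, by a Schur complement and diagonal dominance |
| Energy estimate (1.1) | 3 | Subgradient norms and a three-term energy with weights $1$, $2A_k$, $A_k^2$ | Monotonicity of the norms, decrease of the energy, and conversion to a bound on the gap |
| Moreau envelope [3] | 3 | Two auxiliary proximal points in each step, and weights depending on the horizon | A sum-of-squares identity |
| Section 2.2 | 2 | The ratio $f_k/r_k$ | One scalar substitution, an unweighted sum, and $t(1-t)\le1/4$ |

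The proof in [2] likewise has to exhibit a potential, verify its decrease, and relate its final value to the gap. In Section 2.2, the monotone quantity is read off directly from (2.2), and its definition involves neither the step sizes nor the horizon. No vector appears after (2.3). The comparison concerns this theorem only, since several of the other arguments also give residual bounds or cover composite problems.

**Remark 2.3.** The proof also explains the multipliers of [9, Appendix A]. Assume $f_N>0$ and put $w_k=A_kr_N/(A_Nr_k)$, which increases from $w_0=0$ to $w_N=1$. Combining (2.2) and (2.3), each divided by $\alpha_k$, with weights $w_k-w_{k-1}$ and $w_{k-1}$ gives

$$
w_kf_k-w_{k-1}f_{k-1}\le\frac{(r_{k-1}-r_k)(w_kr_k-w_{k-1}r_{k-1})}{\alpha_k}=\frac{r_N(r_{k-1}-r_k)}{A_N}.
$$

For $k=1$, only (2.2) is used and the term $w_0f_0$ is omitted. These inequalities sum to the first inequality in (2.5).

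On the worst-case instance, $w_k=A_k/(2A_N-A_k)$, and the two weights are exactly the multipliers $\lambda_{*,k}$ and $\lambda_{k-1,k}$ of [9]. A dual certificate must use these fixed weights on every trajectory, which leaves a quadratic remainder whose sign has to be established. Dividing by the actual distances $r_k$ leaves no such remainder.

## 3. Two further consequences

We keep the normalization $x_*=0$, $F_*=0$ and the notation $f_k$, $r_k$.

### 3.1. Worst-case trajectories

In any dimension, every worst-case run looks like the example in Section 2.2. A related rigidity statement for Douglas–Rachford splitting appears in [7].

**Corollary 3.1.** *If $R>0$ and equality holds in Theorem 2.1, then $\|x_0\|=R$ and*

$$
x_k=\Big(1-\frac{A_k}{2A_N}\Big)x_0,\qquad F(x_k)=\frac{R}{2A_N}\|x_k\|\qquad(1\le k\le N).
$$

*Proof.* Equality throughout (2.5) gives $r_0=R$, $r_N=R/2$, $s_N=R/(2A_N)$, and $r_0-r_N=A_Ns_N$. The last identity forces $r_{k-1}-r_k=\alpha_ks_k=\alpha_ks_N$ for every $k$, which determines all $r_k$ and $f_k$ with $k\ge1$. It also forces equality throughout (2.2). Hence $\langle x_{k-1},x_k\rangle=r_{k-1}r_k$, so $x_k$ is a positive multiple of $x_{k-1}$. ∎

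### 3.2. Strongly convex functions

Under strong convexity, the same argument applies once the quadratic part is removed from the slope.

**Theorem 3.2.** *In the setting of Theorem 2.1, suppose that $F-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$, and let $P=\prod_{k=1}^N(1+\mu\alpha_k)$. Then*

$$
F(x_N)-F_*\le\frac{\mu R^2}{2(P^2-1)},
$$

*and equality holds on a one-dimensional instance.*

*Proof.* **Tightness.** Let $c=\mu R/(P^2-1)$ and $F=c\|\cdot\|+\frac\mu2\|\cdot\|^2$. Define $\rho_k$ by $\rho_0=R$ and $\rho_{k-1}-\rho_k=\alpha_k(c+\mu\rho_k)$. The quantity $c+\mu\rho_k$ is divided by $1+\mu\alpha_k$ at step $k$, so $\rho_k$ is nonincreasing and $\rho_N=R/(P+1)\ge0$. For a unit vector $e$, we have $(c+\mu\rho_k)e\in\partial F(\rho_ke)$, so the points $x_k=\rho_ke$ are the iterates. Finally, $F(x_N)=c\rho_N+\frac\mu2\rho_N^2=\mu R^2/(2(P^2-1))$.

**Upper bound.** Strong convexity adds $\frac{\mu\alpha_k}{2}\|u-x_k\|^2$ to the right-hand side of (2.1). As before, we may assume that $f_k$ and $r_k$ are positive for $1\le k\le N$. Set $\sigma_k=f_k/r_k-\frac\mu2r_k$ and $d_k=r_{k-1}-r_k$. The choice $u=0$ gives

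$$
d_k\ge\alpha_k(\sigma_k+\mu r_k)>0. \tag{3.1}
$$

For $k\ge2$, the choice $u=x_{k-1}$ and (3.1) give

$$
f_{k-1}\ \ge\ f_k+d_k(\sigma_k+\mu r_k)+\tfrac\mu2d_k^2\ =\ \sigma_kr_{k-1}+\tfrac\mu2r_{k-1}^2,
$$

so $\sigma_1\ge\dots\ge\sigma_N$. Then (3.1) implies $\sigma_N+\mu r_{k-1}\ge(1+\mu\alpha_k)(\sigma_N+\mu r_k)$. Chaining these inequalities yields $\sigma_N+\mu R\ge P(\sigma_N+\mu r_N)$. Solving for $\sigma_N$, we obtain

$$
f_N=\sigma_Nr_N+\tfrac\mu2r_N^2\ \le\ \frac{\mu\,r_N\big(2R-(P+1)r_N\big)}{2(P-1)}\ \le\ \frac{\mu R^2}{2(P^2-1)}.\qquad∎
$$

## 4. Conclusion

The exact worst-case bound for the proximal point algorithm follows from two scalar facts. The slope of the chord to a minimizer never increases, and each step reduces the distance to that minimizer by at least the step size times this slope. The simplification comes from dividing by a quantity that depends on the trajectory, which a certificate with fixed multipliers cannot do. It would be interesting to know whether the same device shortens the analysis of other methods with one-dimensional worst cases.
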